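# Tight Regret Bounds for Shallow Markov Games with a Hidden Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms for Markov games in which the opponent's actions are hidden suffer $K^{2/3}$ regret over $K$ episodes, scale at least linearly with the number of states $S$, or enumerate all policies. We give an algorithm that updates only the states it visits and has regret $\tilde O(\sqrt{H^3SMK})$ against the Nash value. Here $H$ is the horizon and $M$ is the size of the learner's own decision tree, which is at most $2A^H$ with $A\ge2$ actions. The algorithm uses $\tilde O(AH)$ operations per episode. We also prove a lower bound. For all shallow games, meaning $A^{H-1}\le S$, and all $K\ge SA$, it shows that the minimax regret is $\tilde\Theta(\min\{\sqrt{SA^HK},(SAK^2)^{1/3}\})$. This rate is attained in polynomial time. The analysis resembles the accounting of real-time dynamic programming, in which a decreasing bounded process at each state pays for the errors along the trajectory.

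## 1 Introduction

In a Markov game (Shapley, 1953), rewards and transitions depend on the actions of two players. We control one player, who knows neither the game nor the opponent's strategy and never sees the opponent's actions. Such games are called *uninformed*. The goal is to collect at least the Nash value per episode, and the regret is the cumulative shortfall (Tian et al., 2021).

Two kinds of guarantees are known. Algorithms based on V-learning run a bandit at each state. They are very cheap, but their worst-case regret is of order $(SAK^2)^{1/3}$ (Tian et al., 2021; Liu et al., 2026a). Regret of order $\sqrt K$ came later, with a larger dependence on $S$. Appel and Kosoy (2025) obtained $\sqrt{S^3AK}$ for a turn-based benchmark and asked for a polynomial-time algorithm. Liu et al. (2026b) obtained $\tilde O(H^{3/2}S\sqrt{AK})$ in general.

Neither guarantee matches the $\sqrt{SK}$ scaling of Markov Decision Processes (MDPs) (Azar et al., 2017), even with two actions and a fixed horizon. In that case, exponential weights over all Markov policies does achieve $\sqrt{SK}$, but it maintains $A^{SH}$ weights. We are left with the following question: *How does the minimax regret pass from $\sqrt{SK}$ to $S\sqrt K$ as the horizon grows, and can it be attained in polynomial time?*

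We answer this question for every horizon up to $H=1+\log_AS$, where the passage ends. Our argument resembles the analysis of Real-Time Dynamic Programming (RTDP) by Efroni et al. (2019). There, the gap between an announced value and the return is a sum of local updates along the trajectory. The updates at each state are the decrements of a decreasing bounded process, so their total does not grow with $K$. Our accounting uses a different process. Each state holds a decreasing *wealth*, and its value, which may move in either direction, is read off from that wealth.

Our contributions are as follows. We first introduce RTDP with Stakes (S-RTDP) and bound its regret by $\tilde O(\sqrt{H^3SMK})$. This gives $\tilde O(\sqrt{SK})$ regret in polynomial time for fixed $A$ and $H$. It also gives the MDP rate in $S$, $A$ and $K$ for stopping games of any horizon. Next, we prove that each additional step of the horizon multiplies the unavoidable regret by $\sqrt A$, as long as $A^{H-1}\le S$ and $K$ is large. Together with the bound of Tian et al. (2021), this determines the minimax regret of shallow games up to logarithmic factors. For general games with $A^{H-1}\gg S$, our upper bound is not optimal, and we do not settle whether the minimax rate is attainable in polynomial time.

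| Algorithm | Regret | Time per episode |
|---|---|---|
| V-OL (Tian et al., 2021) | $(SAK^2)^{1/3}$ | $\tilde O(AH)$ |
| E2D (Appel and Kosoy, 2025), turn-based benchmark | $\sqrt{S^3AK}$ | not efficient |
| Liu et al. (2026b) | $S\sqrt{AK}$ | – |
| Exponential weights over Markov policies | $\sqrt{SA^HK}$ | $A^{\Theta(SH)}$ |
| **S-RTDP** | $\sqrt{SA^HK}$ | $\tilde O(AH)$ |
| **Lower bound**, $A^{H-1}\le S$, $K\ge SA$ | $\min\{\sqrt{SA^HK},(SAK^2)^{1/3}\}$ | – |

Table 1: Regret against the Nash value in uninformed Markov games, omitting logarithms and powers of $H$. For shallow games, powers of $H$ are themselves logarithmic in $S$. A dash means that we make no claim. The results of this paper are in bold.

## 2 Notations and Definitions

We consider a game with horizon $H$ and a state space of size $S$. We use $t\in[H]$ for time-steps and $k\in[K]$ for episodes, and write $H_t:=H-t+1$. At $(t,s)$, the learner has a known nonempty action set $\mathcal A_t(s)$ of size at most $A$. The opponent has an unknown finite action set. A pair of actions $(a,b)$ produces a reward $r\in[0,1]$ and a next state $s'$, drawn from an unknown law $P_t(\cdot\mid s,a,b)$. The initial state of each episode is arbitrary.

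At step $t$ of episode $k$, the opponent chooses a mixed action $\nu_t^k$, which may depend on the entire past. Let $\mathcal F_t^k$ contain this past, the state $s_t^k$, and $\nu_t^k$. Given $\mathcal F_t^k$, the two actions are drawn independently. The learner sees only its own action $a_t^k$, the reward $r_t^k$, and the next state. For a function $f$ on states, define

$$Q_t^k[f](a):=\sum_b\nu_t^k(b)\,\mathbb E_{(r,s')\sim P_t(\cdot\mid s_t^k,a,b)}\,[r+f(s')].$$

The Nash value satisfies $V^*_{H+1}=0$ and

$$V_t^*(s)=\max_{\mu}\min_b\sum_a\mu(a)\,\mathbb E\,[r+V_{t+1}^*(s')\mid s,a,b],$$

where $\mu$ ranges over distributions on $\mathcal A_t(s)$. Our upper bound covers a wider family of benchmarks.

**Definition 1 (Supported Value).** A family $W=(W_t)$ with $W_{H+1}=0$ and $0\le W_t\le H_t$ is *supported* by a run if some randomized Markov policy $\mu$ satisfies

$$W_t(s_t^k)\le\sum_a\mu_t(a\mid s_t^k)\,Q_t^k[W_{t+1}](a)\qquad\text{for all }k,t.$$

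The Nash value is supported by every run. So is the larger empirical Nash value of Liu et al. (2026a), which restricts the opponent to the mixed actions it used. We define

$$\mathrm{Regret}(K,W):=\sum_{k=1}^K\Big(W_1(s_1^k)-\sum_{t=1}^Hr_t^k\Big),\qquad \mathrm{Regret}(K):=\mathrm{Regret}(K,V^*).$$

**Definition 2 (Tree Size).** Let $M_{H+1}=0$ and

$$M_t(s):=\max_b\sum_{a\in\mathcal A_t(s)}\big(1+\mathbb E\,[M_{t+1}(s')\mid s,a,b]\big).$$

We denote by $M$ a known upper bound on $\max_sM_1(s)$.

The tree branches on the learner's actions only, and not on next states or the opponent's actions. We always have $M\ge H$. For $A\ge2$ we may take $M=2A^H$.

We fix $\delta\in(0,1/2]$ and set $L:=\ln(2AHK/\delta)\ge1$. We write $x_+:=\max\{x,0\}$. The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $S,A,H,K$ and $1/\delta$. Running times count real operations, including exponentials.

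## 3 Real-Time Dynamic Programming with Stakes

> **Algorithm 1: RTDP with Stakes (S-RTDP)**
>
> Input: $0<\eta\le1/(10H)$.
>
> Initialize: for every $(t,s)$, a reserve $c_t(s)=1$ and weights $w_t(s,v,a)=1/(H_t|\mathcal A_t(s)|)$ for $v\in[0,H_t]$, $a\in\mathcal A_t(s)$.
>
> For $k=1,\dots,K$, set $u_1^k=\eta$ and $V_{H+1}^k=0$, and do the following.
>
> 1. For $t=1,\dots,H$:
>    - Let $m(x,a)=\int_x^{H_t}w_t(s_t^k,v,a)\,dv$ and $m(x)=\sum_am(x,a)$.
>    - Set $V_t^k=\min\{x\in[0,H_t]:\ u_t^k\,m(x)\le\eta\,c_t(s_t^k)\}$.
>    - Play $a_t^k\sim\pi_t^k$, where $\pi_t^k(a)=m(V_t^k,a)/m(V_t^k)$.
>    - Set $u_{t+1}^k=u_t^k/\big(\pi_t^k(a_t^k)+Hu_t^k\big)$.
> 2. For $t=1,\dots,H$:
>    - Let $y_t^k=r_t^k+V_{t+1}^k$ and $\beta_t^k=4H^2u_{t+1}^k$.
>    - For all $v\ge V_t^k$ and all $a$, multiply $w_t(s_t^k,v,a)$ by $\exp\big(u_t^k(H-V_t^k)-u_{t+1}^k(H-y_t^k)\mathbb 1\{a=a_t^k\}\big)$.
>    - Multiply $c_t(s_t^k)$ by $1+\eta(V_t^k-y_t^k-\beta_t^k)$.

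RTDP (Barto et al., 1995) lowers an optimistic value at each visited state by an exact backup. With a hidden opponent there is no model to back up, so a literal transfer would replace the backup by a statistical test. Informally, lowering a value by $\epsilon$ then costs regret $1/\epsilon$, and this happens $1/\epsilon$ times. Balancing this against the resolution error $K\epsilon$ gives $K^{2/3}$.

Algorithm 1 therefore lets values fall below $V^*$. The weight $w_t(s,v,a)$ is the wealth of a bettor who backs action $a$ whenever the announced value is at most $v$. The reserve takes the other side of these bets, and $V_t^k$ is the value at which the two sides balance. The size of the bets is the *stake* $u_t^k$. It is the importance weight of the previous step's update, so a state bets heavily on exactly those visits on which its value matters to its predecessor.

Let $X_t^k(s)$ be the total wealth $c_t(s)+\sum_a\int w_t(s,v,a)\,dv$ after episode $k$. The first lemma shows that it is a Decreasing Bounded Process in the sense of Efroni et al. (2019) (see proof in Appendix A).

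**Lemma 1.** *The algorithm is well defined. For all $s,t,k$, (i) the reserve and the weights are positive and $u_t^k\le1/H$, and (ii) $0<X_t^k(s)\le X_t^{k-1}(s)\le2$.*

Whenever the announced value exceeds the target $y_t^k+\beta_t^k$, wealth moves to the reserve. Since each state has a bounded amount, the values cannot exceed the returns by much in total (see proof in Appendix A).

**Lemma 2 (Value Update along Trajectories).** *On every run,*

$$\sum_{k=1}^K\Big(V_1^k-\sum_{t=1}^Hr_t^k\Big)\le\frac{SH}{\eta}+25\eta H^3K+\sum_{k=1}^K\sum_{t=1}^H\beta_t^k.$$

### 3.1 Regret Analysis

RTDP finishes the argument by optimism. Here the same decreasing process gives optimism on average. A bettor whose level is just below the true value gains whenever its state is underestimated, unless the next state is underestimated as well. In that case the error is charged to the next state, at the same stake (see proof in Appendix B).

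**Lemma 3 (Optimism on Average).** *With probability at least $1-\delta/2$, every supported $W$ satisfies*

$$\sum_{k=1}^K\big(W_1(s_1^k)-V_1^k\big)\le\frac{3SHL}{\eta}+3H.$$

The price of passing stakes forward is that they grow along the trajectory. Their growth is controlled by the tree size (see proof in Appendix B).

**Lemma 4 (Total Stake).** *With probability at least $1-\delta/2$, $\ \sum_{k,t}u_{t+1}^k\le2\eta MK+L$.*

These lemmas give the main upper bound (see full proof in Appendix B).

**Theorem 5 (Regret Bound of S-RTDP).** *Let $\eta=\frac1{10}\min\big\{\frac1H,\sqrt{\frac{SL}{HMK}}\big\}$. Against any opponent, with probability at least $1-\delta$, simultaneously for all supported $W$,*

$$\mathrm{Regret}(K,W)\le51\sqrt{H^3SMKL}.$$

*The algorithm can be implemented with $O(A\log(K+1))$ operations per step and $O(AH(S+K))$ memory.*

*Proof sketch.* Split the regret of episode $k$ into $W_1(s_1^k)-V_1^k$ and $V_1^k-\sum_tr_t^k$. Lemma 3 bounds the sum of the first terms, and Lemmas 2 and 4 bound the sum of the second. The total is of order $SHL/\eta+\eta H^2MK$, and the choice of $\eta$ balances the two parts. ∎

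Two special cases follow by bounding $M$ (see proofs in Appendix B).

**Corollary 6 (Games with $A$ Actions).** *For $A\ge2$, S-RTDP has regret $\tilde O(\sqrt{H^3SA^HK})$ in every game.*

**Corollary 7 (Stopping Games).** *Suppose there is an absorbing state $\bot$ with a single action, and $\sum_a\Pr(s'\ne\bot\mid s,a,b)\le1$ for all $t,s,b$. Then S-RTDP has regret $\tilde O(\sqrt{H^5SAK})$.*

The condition of Corollary 7 holds, for example, when at most one of the learner's actions at each state lets the game continue.

## 4 Shallow Games: Local Updates Achieve Minimax Regret

The factor $A^H$ in Corollary 6 comes from importance weighting, which is wasteful in MDPs. Against an opponent it is unavoidable (see full proof in Appendix C).

**Theorem 8 (Lower Bound).** *Let $S,A\ge2$, $H\ge1$ and $K\ge SA$. For every learner there are a game with $A$ actions at each state, a sequence of initial states, and an oblivious opponent such that*

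$$\mathbb E[\mathrm{Regret}(K)]\ge\frac1{256}\sqrt{SAK\cdot\min\Big\{A^{H-1},\ S,\ \Big(\frac K{SA}\Big)^{1/3}\Big\}}.$$

*This holds even if the opponent's actions are revealed.*

*Proof sketch.* A tree with $B$ leaves hides one good arm among $BA$. After a stage of play, the opponent retires the path to that arm and replaces it with fresh states. It then lowers the rewards of all the active arms and hides a new good arm. Retired states keep their high Nash value, while the other states are reused. A fresh $BA$-armed bandit problem therefore costs one new state per step. With $S$ states we obtain $\Omega(S)$ such problems, and regret $\Omega(\sqrt{SBAK})$. The three terms of the minimum are the limits on $B$ imposed by the depth, the number of states, and the range of the rewards. ∎

Let $\mathcal R^*$ be the minimax value of $\mathbb E[\mathrm{Regret}(K)]$ over games with $A$ actions at each state. For this definition we use the protocol of Tian et al. (2021), in which the opponent chooses a Markov policy before each episode.

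**Theorem 9 (Minimax Regret of Shallow Games).** *Let $S,A\ge2$, $K\ge SA$ and $A^{H-1}\le S$. Then*

$$\mathcal R^*=\tilde\Theta\Big(\min\big\{\sqrt{SA^HK},\ (SAK^2)^{1/3}\big\}\Big),$$

*and this rate is attained with $\tilde O(AH)$ operations per episode.*

The proof is in Appendix C. The first term is the smaller one when $K\ge SA^{3H-2}$, and S-RTDP attains it. Up to logarithms, it improves on the bound of Liu et al. (2026b) by a factor of $\sqrt{S/A^{H-1}}$. At $A^{H-1}=S$, S-RTDP attains their rate $S\sqrt{AK}$.

## 5 Related Work

**Real-Time Dynamic Programming**: RTDP is due to Barto et al. (1995). Efroni et al. (2019) bounded its regret by a sum of Decreasing Bounded Processes, one per state and step, and used this to remove full planning from model-based learning in MDPs. Lemmas 1 and 2 resemble their scheme. They do not consider games.

**Regret in uninformed games**: Running a bandit at each state on bootstrapped targets is the idea of V-learning (Bai et al., 2020). Tian et al. (2021) adapted it to arbitrary opponents. They also proved an $\Omega(\min\{\sqrt{2^HK},K\})$ lower bound for regret against the best policy in hindsight. That bound does not apply to the weaker Nash benchmark. Theorem 8 shows that the Nash benchmark also suffers exponential growth in $H$, until the growth is capped by $S$. Liu et al. (2026a) introduced the empirical Nash value and obtained $\sqrt K$ regret against nearly stationary opponents. The closest work is Liu et al. (2026b), whose $\tilde O(H^{3/2}S\sqrt{AK})$ bound holds for arbitrary opponent policies and is better than Corollary 6 for deep games. We claim Theorem 8 as new only in the range $A^{H-1}<S$.

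**Betting and forecasting**: Choosing a forecast so that the bettors' wealth cannot grow is defensive forecasting (Vovk et al., 2005). Appel and Kosoy (2025) use a market over entire models with one pessimistic bettor, whose role our reserve plays. Bettors that act only below a threshold are specialists in the sense of Freund et al. (1997). Our markets are local to a state and are linked through the stakes and the targets.

**Importance weights**: Our weight update is the implicit-exploration estimator of Kocák et al. (2014), and Lemma 11 is the inequality of Neu (2015). Weights accumulated along a trajectory appear in Kearns et al. (1999) and in Monte Carlo counterfactual regret minimization (Lanctot et al., 2009). Combining them with Exp4 (Auer et al., 2002) gives the exponential-time row of Table 1. Methods for games in tree form (Bai et al., 2022) can also be applied, but they treat each history as a state, which replaces $S$ by $S^H$.

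**Lower bounds**: Hiding a bandit in a tree is standard for MDPs (Domingues et al., 2021), and our bound for a single stage follows Auer et al. (2002). The replacement of retired states resembles path copying in persistent data structures (Driscoll et al., 1989).

## 6 Conclusions and Future Work

We determined the minimax regret of shallow uninformed Markov games and attained it in polynomial time, with updates only at visited states. For large $K$, the cost of the opponent in such games is that the number of actions is replaced by the size of the learner's decision tree. Pointwise optimism is not needed, because one decreasing process per state controls both overestimation and underestimation.

The main remaining question concerns deep games. The statistical cost stops growing at $A^{H-1}=S$, but our stakes continue to grow, and we do not know how to cap them at no loss. It would also be useful to adapt to an unknown tree size and to make the memory independent of $K$.

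## A Proofs on the Wealth Process

**Proof of Lemma 1.** We use induction on $k$. Initially $X_t^0(s)=2$. A pair $(t,s)$ is visited at most once per episode, and is unchanged when it is not visited. Consider one visit and drop the indices. Write $u=u_t^k$, $u'=u_{t+1}^k$ and $p=\pi_t^k(a_t^k)$.

*(i)* The function $m(x)$ is continuous and strictly decreasing, with $m(H_t)=0$. Hence $V$ exists, and

$$u\,m(V)=\eta c\quad\text{if }V>0,\qquad u\,m(V)\le\eta c\quad\text{if }V=0.\tag{1}$$

In both cases $V<H_t$, so every action has positive probability. Thus $0<u'<1/H$, and also $u_1^k=\eta\le1/H$. Since $V,y\in[0,H]$ and $\beta\in[0,4H]$,

$$|V-y-\beta|\le5H.\tag{2}$$

As $\eta\le1/(10H)$, the reserve is multiplied by at least $1/2$. The weights are multiplied by exponentials. All of them stay positive.

*(ii)* Let $m=m(V)$, and let $m'$ be the mass of the same weights after the update. Put

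$$x=u(H-V)\in[0,1],\qquad \ell=H-y\in[0,H],\qquad g=p\,(1-e^{-u'\ell})\ge0.$$

The played action holds a fraction $p$ of $m$. Using $1\le e^x\le1+x+x^2$,

$$m'/m=e^x(1-g)\le1+x+x^2-g.$$

The definition of $u'$ gives $pu'=u(1-Hu')$ and $u=u'(p+Hu)\le2u'$. Therefore $x^2\le2H^2uu'$. Using $1-e^{-z}\ge z(1-z/2)$ for $z\ge0$,

$$g\ge pu'\ell\,(1-Hu'/2)=u\ell\,(1-Hu')(1-Hu'/2)\ge u\ell-\tfrac32H^2uu'.$$

Since $x-u\ell=u(y-V)$ and $\beta=4H^2u'$, we obtain

$$m'-m\le um\,(y+\beta-V)\le\eta c\,(y+\beta-V).$$

The last step is an equality by (1) when $V>0$. When $V=0$, it follows from (1) and $y+\beta\ge0$. The right side is exactly the decrease of the reserve. Weights with $v<V$ do not change, so the total wealth does not increase. ∎

**Proof of Lemma 2.** Let $\xi_t^k=V_t^k-y_t^k-\beta_t^k$ and fix $(t,s)$. The reserve starts at $1$ and never exceeds $2$, by Lemma 1. By (2) and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$,

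$$1\ge\ln2\ge\sum_{k:\,s_t^k=s}\ln(1+\eta\xi_t^k)\ge\sum_{k:\,s_t^k=s}\big(\eta\xi_t^k-25\eta^2H^2\big).$$

Summing over the $SH$ pairs gives $\sum_{k,t}\xi_t^k\le SH/\eta+25\eta H^3K$. Within an episode the values telescope:

$$\sum_t\xi_t^k=V_1^k-\sum_tr_t^k-\sum_t\beta_t^k.$$

Combining the two relations proves the lemma. ∎

## B Proof of the S-RTDP Bounds

**Proof of Lemma 3.** Let $\epsilon=1/K$. Let $\mathcal Z$ be the set of families $z$ with $z_{H+1}=0$ and each $z_t(s)$ a multiple of $\epsilon$ in $[0,H_t]$. For $z\in\mathcal Z$, write $z_t^k=z_t(s_t^k)$ and define

$$D_t^k=(z_t^k-V_t^k)_+,\qquad \ell_t^k=H-r_t^k-z_{t+1}^k\in[0,H].$$

If $z_t^k>0$, let $\kappa_t^k$ be the fraction of the interval $[z_t^k,z_t^k+\epsilon]$ that lies above $V_t^k$. Otherwise let $\kappa_t^k=0$. The variable $\kappa_t^k\in[0,1]$ is $\mathcal F_t^k$-measurable. For a deterministic Markov policy $\alpha$, write $\alpha_t^k=\alpha_t(s_t^k)$ and $I_t^k=\mathbb 1\{a_t^k=\alpha_t^k\}$.

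*Failure event.* For fixed $(z,\alpha)$, define

$$Y(z,\alpha)=\sum_{k,t}\kappa_t^k\Big[u_{t+1}^kI_t^k\ell_t^k-u_t^k\big(H-Q_t^k[z_{t+1}](\alpha_t^k)\big)\Big].$$

Apply Lemma 11 with $Z=\kappa_t^k\ell_t^k$. The exponential of each summand has conditional expectation at most $1$ given $\mathcal F_t^k$, so $\mathbb E\,e^{Y(z,\alpha)}\le1$. There are at most $(2AHK)^{SH}$ pairs $(z,\alpha)$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,

$$Y(z,\alpha)\le SH\ln(2AHK)+\ln(2/\delta)\le2SHL\qquad\text{for all }(z,\alpha).\tag{3}$$

The rest of the proof is deterministic on this event.

*Rounding the benchmark.* Let $W$ be supported, with policy $\mu$. Define $z\in\mathcal Z$ by

$$z_t(s)=\big(\epsilon\lfloor W_t(s)/\epsilon\rfloor-2\epsilon H_t\big)_+.$$

Then $z_{t+1}\ge W_{t+1}-\epsilon-2\epsilon H_{t+1}=W_{t+1}-2\epsilon H_t+\epsilon$. If $z_t^k>0$, Definition 1 gives

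$$\sum_a\mu_t(a\mid s_t^k)\,Q_t^k[z_{t+1}](a)\ge W_t(s_t^k)-2\epsilon H_t+\epsilon\ge z_t^k+\epsilon.$$

In this case $\kappa_t^k=1$ when $V_t^k\le z_t^k$, and $\kappa_t^k=0$ when $V_t^k\ge z_t^k+\epsilon$. Hence

$$\kappa_t^k\Big(\sum_a\mu_t(a\mid s_t^k)\,Q_t^k[z_{t+1}](a)-V_t^k\Big)\ge D_t^k.\tag{4}$$

If $z_t^k=0$, both sides of (4) are zero.

*Using the bounded wealth.* Fix $\alpha$ and a pair $(t,s)$ with $z_t(s)>0$. The interval $J=[z_t(s),z_t(s)+\epsilon]$ lies in $[0,H_t]$. Let $\rho(v)$ be the ratio of the final to the initial value of $w_t(s,v,\alpha_t(s))$. The initial value is at least $1/(AH)$, so Lemma 1 gives $\int_J\rho\le2AH$. By the update rule and Jensen's inequality,

$$\sum_{k:\,s_t^k=s}\kappa_t^k\Big[u_t^k(H-V_t^k)-u_{t+1}^kI_t^k(H-y_t^k)\Big]=\frac1\epsilon\int_J\ln\rho\le\ln\Big(\frac1\epsilon\int_J\rho\Big)\le L.$$

If $z_t(s)=0$, the leftmost sum is zero. Now use $H-y_t^k\le\ell_t^k+D_{t+1}^k$ and $\kappa_t^kI_t^k\le1$, and sum over $(t,s)$:

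$$\sum_{k,t}\kappa_t^k\Big[u_t^k(H-V_t^k)-u_{t+1}^kI_t^k\ell_t^k\Big]\le SHL+\sum_{k,t}u_{t+1}^kD_{t+1}^k.\tag{5}$$

*Telescoping.* Adding (3) and (5) gives, for every $\alpha$,

$$\sum_{k,t}\kappa_t^ku_t^k\big(Q_t^k[z_{t+1}](\alpha_t^k)-V_t^k\big)\le3SHL+\sum_{k,t}u_{t+1}^kD_{t+1}^k.$$

The right side does not depend on $\alpha$. Average over $\alpha$, drawing each $\alpha_t(s)$ from $\mu_t(\cdot\mid s)$, and apply (4):

$$\sum_{k,t}u_t^kD_t^k\le3SHL+\sum_{k,t}u_{t+1}^kD_{t+1}^k.$$

Since $D_{H+1}^k=0$ and $u_1^k=\eta$, this reduces to $\eta\sum_kD_1^k\le3SHL$. Finally,

$$W_1(s_1^k)-V_1^k\le D_1^k+(2H+1)\epsilon\le D_1^k+3H/K.$$

Summing over $k$ completes the proof. ∎

**Proof of Lemma 4.** We show by backward induction on $t$ that

$$\mathbb E\Big[\sum_{i=t}^Hu_{i+1}^k\ \Big|\ \mathcal F_t^k\Big]\le u_t^kM_t(s_t^k).$$

The claim is trivial at $t=H+1$. By the induction hypothesis, the left side is at most $\mathbb E[u_{t+1}^k(1+M_{t+1}(s_{t+1}^k))\mid\mathcal F_t^k]$. Since $u_{t+1}^k\le u_t^k/\pi_t^k(a_t^k)$, this is at most

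$$u_t^k\sum_b\nu_t^k(b)\sum_a\big(1+\mathbb E[M_{t+1}(s')\mid s_t^k,a,b]\big)\le u_t^kM_t(s_t^k).$$

Thus $U_k=\sum_tu_{t+1}^k$ has conditional mean at most $\eta M$ given $\mathcal F_1^k$. It lies in $[0,1]$ because every stake is at most $1/H$. Using $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E\exp(\sum_kU_k)\le e^{2\eta MK}$. Markov's inequality and $\ln(2/\delta)\le L$ finish the proof. ∎

**Proof of Theorem 5.** Let $G=\sqrt{H^3SMKL}$. If $MK<SHL$, then $G\ge HMK\ge HK$ and the bound is trivial. Otherwise $\eta=\frac1{10}\sqrt{SL/(HMK)}$ and $H^2L\le G$. By Lemmas 2, 3 and 4, with probability at least $1-\delta$, every supported $W$ satisfies

$$\mathrm{Regret}(K,W)\le\frac{3SHL}\eta+3H+\frac{SH}\eta+25\eta H^3K+8\eta H^2MK+4H^2L.$$

Since $M\ge H$ and $L\ge1$, the right side is at most

$$\frac{4SHL}\eta+33\eta H^2MK+7H^2L\le(40+3.3+7)\,G\le51\,G.$$

For the implementation, fix $(t,s)$. The weights are constant in $v$ between the values previously announced at $(t,s)$, so $n$ visits create at most $n+1$ intervals. Store these intervals as the leaves of a balanced search tree. For each action, a node holds the integral of the weight over its range and a multiplier not yet passed to its children.

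Finding $V_t^k$ and the masses $m(V_t^k,a)$ takes one descent and the solution of a linear equation at a leaf. The update splits that leaf and multiplies a suffix of the intervals by one factor per action. Each of these operations touches $O(\log(K+1))$ nodes, at cost $O(A)$ per node. There are at most $SH+KH$ intervals in total. ∎

**Proof of Corollaries 6 and 7.** In any game with $A\ge2$, $M_1(s)\le\sum_{t=1}^HA^t\le2A^H$. Under the condition of Corollary 7, $M_{t+1}(\bot)=H_{t+1}$, and so

$$M_t(s)\le A+AH_{t+1}+\max_{s'}M_{t+1}(s')\le AH+\max_{s'}M_{t+1}(s').$$

Hence $M_1(s)\le AH^2$. Substitute these bounds in Theorem 5. ∎

## C Proofs of Section 4

### C.1 The Hard Games

Define

$$B=\Big\lfloor\min\Big\{A^{H-1},\frac S2,\Big(\frac K{SA}\Big)^{1/3}\Big\}\Big\rfloor,\qquad N=\Big\lfloor\frac S{2B}\Big\rfloor,\qquad n=\Big\lfloor\frac K{NB}\Big\rfloor,\qquad\Delta=\frac1{16}\sqrt{\frac{BAS}K}.$$

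The integers $B,N,n$ are positive, and $S/4\le NB\le S/2$. It follows that

$$n\le4K/S,\qquad NBn\ge K/2,\qquad B\Delta\le1/16.\tag{6}$$

Let $q_i=1/2-i\Delta$ for $0\le i\le B$, so that $q_i\in[7/16,1/2]$. The game consists of $N$ disjoint components with independent parameters. The opponent's action set is $[B]$. We describe one component.

*Positions.* Fix a rooted tree with levels $1,\dots,H$ and $B$ leaves, all at level $H$, in which every node has at most $A$ children. It exists because $B\le A^{H-1}$. We call its nodes *positions*. For each inner position $x$, fix a map $a\mapsto\mathrm{ch}(x,a)$ from $[A]$ onto its children. An *arm* is a pair of a leaf and an action. Draw arms $\theta_1,\dots,\theta_B$ independently and uniformly. *Path $i$* is the path from the root to the leaf of $\theta_i$.

*States.* Each level has one original state per position, and spare states numbered $1,\dots,B-1$. This is fewer than $2B$ states per level, so the $N$ components fit in $S$ states. Any unused states have zero reward and arbitrary transitions.

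For $i\in[B]$, let $\sigma_i(x)$ be the state that occupies position $x$ in stage $i$. It is the original state of $x$ if no path $j<i$ contains $x$. Otherwise, it is spare state $j$ of that level, for the largest such $j$. Every state of the component occupies a single position. The *expiry* of $\sigma=\sigma_i(x)$ is

$$e(\sigma)=\min\{j\ge i:\ x\text{ is on path }j\},$$

with $\min\emptyset=\infty$. It is the same for all $i$ with $\sigma_i(x)=\sigma$.

*Dynamics.* At a state $\sigma$ with position $x$, under actions $(a,b)$, let $i=\min\{b,e(\sigma)\}$. If $x$ is an inner position, the reward is zero and the next state is $\sigma_i(\mathrm{ch}(x,a))$. If $x$ is a leaf, the reward is Bernoulli with mean $q_i+\Delta\,\mathbb 1\{(x,a)=\theta_i\}$.

**Lemma 10.** *A state with finite expiry $e$ has Nash value at least $q_{e-1}$. In particular, $V_1^*(\sigma_i(\mathrm{root}))\ge q_{i-1}$ for every $i\in[B]$.*

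*Proof.* We use backward induction on the level. The position $x$ of the state is on path $e$, and every action of the opponent yields an index $i\le e$.

If $x$ is a leaf, play the action of $\theta_e$. For $i=e$ the mean reward is $q_e+\Delta=q_{e-1}$. For $i<e$ it is at least $q_i\ge q_{e-1}$.

If $x$ is an inner position, play an action that leads to its child $x'$ on path $e$. The next state is $\sigma_i(x')$. Its expiry $e'$ is at most $e$, because $i\le e$ and $x'$ is on path $e$. By induction, its value is at least $q_{e'-1}\ge q_{e-1}$.

The root is on every path, so $\sigma_i(\mathrm{root})$ has expiry $i$. ∎

### C.2 Proof of Theorem 8

The components are played one after another, each for $B$ stages of $n$ episodes. In stage $i$, every episode starts at $\sigma_i(\mathrm{root})$ and the opponent always plays $b=i$. Any leftover episodes continue the last stage. This schedule is fixed in advance, so revealing the opponent's actions gives no information.

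Each state $\sigma_i(x)$ has expiry at least $i$. During stage $i$ the learner therefore moves only among these states, and each episode ends with the pull of one arm. Arm $\theta_i$ has mean $q_{i-1}$, and the others have mean $q_i$. By Lemma 10, an episode has expected regret at least $\Delta$ if it misses $\theta_i$, and at least zero otherwise.

Fix a stage $i$ of one component. Condition on the history before it and on the arms drawn for all earlier stages. These arms determine the law of that history and the map $\sigma_i$. Hence $\theta_i$ is still uniform over the $BA$ arms.

Let $\mathbb P_\theta$ be the law of the stage when $\theta_i=\theta$, and let $\mathbb P_0$ be its law when all arms have mean $q_i$. Let $T_\theta$ be the number of pulls of $\theta$ in the stage. The chain rule and $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$ give

$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\theta)=\mathbb E_0[T_\theta]\,\mathrm{kl}(q_i,q_{i-1})\le5\Delta^2\,\mathbb E_0[T_\theta].$$

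By Pinsker's inequality,

$$\mathbb E_\theta[T_\theta]\le\mathbb E_0[T_\theta]+n\sqrt{\tfrac52\Delta^2\,\mathbb E_0[T_\theta]}.$$

We have $\sum_\theta T_\theta=n$ and $BA\ge2$, and (6) gives $\Delta^2n/(BA)\le1/64$. Averaging over $\theta$ with Jensen's inequality,

$$\frac1{BA}\sum_\theta\mathbb E_\theta[T_\theta]\le\frac n{BA}+n\sqrt{\frac{5\Delta^2n}{2BA}}\le\frac n2+n\sqrt{\frac5{128}}\le\frac{3n}4.$$

Each of the $NB$ stages thus contributes at least $\Delta n/4$. By (6), the expected regret, averaged over the random game, is at least

$$\frac{NBn\Delta}4\ge\frac{K\Delta}8=\frac{\sqrt{SAKB}}{128}.$$

Some game attains at least this average. Finally, $B\ge\frac14\min\{A^{H-1},S,(K/(SA))^{1/3}\}$. ∎

### C.3 Proof of Theorem 9

The lower bound is Theorem 8. Since $H\le1+\log_2S$, powers of $H$ are absorbed in $\tilde\Theta$. Corollary 6 with $\delta=1/K$ gives expected regret $\tilde O(\sqrt{SA^HK})$.

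For the other term we use Theorem 2 of Tian et al. (2021). It states that, in games with deterministic rewards and for $K\ge H^3SA$, V-OL has regret $\tilde O(H^2(SAK^2)^{1/3}+H^2S)$ with high probability. Their regret uses the expected return of each episode, so its expectation equals that of ours. V-OL takes $O(A)$ operations per step.

To handle random rewards, the learner rounds each reward to a Bernoulli bit with the same mean, appends the bit to the next state, and collects it one step later. This gives a game with deterministic rewards, $2S$ states, horizon $H+1$, and the same Nash value. If $K<2(H+1)^3SA$, the trivial bound $HK$ is already $O(H^2(SAK^2)^{1/3})$. Also, $S\le(SAK^2)^{1/3}$ because $K\ge SA$. The expected regret of V-OL is therefore $\tilde O((SAK^2)^{1/3})$.

Running whichever of the two algorithms has the smaller bound proves the theorem. ∎

## D General Lemmas

**Lemma 11 (Neu, 2015).** *Fix $(k,t)$ and an $\mathcal F_t^k$-measurable action $a$. For any random variable $Z\in[0,H]$,*

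$$\mathbb E\Big[\exp\big(u_{t+1}^k\mathbb 1\{a_t^k=a\}Z\big)\ \Big|\ \mathcal F_t^k\Big]\le\exp\Big(u_t^k\,\mathbb E[Z\mid\mathcal F_t^k,\,a_t^k=a]\Big).$$

*Proof.* Let $p=\pi_t^k(a)$, $u=u_t^k$ and $u'=u/(p+Hu)$. On the event $a_t^k=a$, we have $u_{t+1}^k=u'$. Since $u'Z\le Hu'<1$ and $u'/(1-Hu')=u/p$,

$$e^{u'Z}\le\frac1{1-u'Z}\le1+\frac{u'Z}{1-Hu'}=1+\frac{uZ}p.$$

This event has conditional probability $p$, and outside it the exponential equals $1$. The expectation is therefore at most $1+u\,\mathbb E[Z\mid\mathcal F_t^k,\,a_t^k=a]$, and the claim follows from $1+x\le e^x$. ∎
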